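# Covariance–Entropy Bounds for Unimodal Distributions Are Not Dimension-Free

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the line, a mixture of concentric uniform densities of comparable widths has variance at most a constant times its entropy power. For log-concave densities, the corresponding bound on the covariance determinant holds in every dimension with a universal constant. We determine how far these two facts can be combined. Among densities on $\mathbb R^d$ with convex superlevel sets, bounded support, and peak-to-average ratio at most $e^S$, the largest relative entropy from Gaussianity has order $d+S+\min\{S,d\}\log d$. The lower bound comes from explicit mixtures of uniform densities on nested polytopes. A dimension-free constant therefore exists exactly when $S=O(d/\log d)$. When $S=ad$ with $a>0$ fixed and the densities are invariant under coordinate sign changes, the best constant is $d^{\kappa(a)+o(1)}$ for an explicit exponent $\kappa(a)\in(0,1)$. The same threshold and exponent hold for symmetric unimodal densities under an affine-invariant Lipschitz condition.

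## I. Introduction

This paper studies how the comparison between variance and entropy power of unimodal distributions depends on the dimension. Let $p$ be a density on $\mathbb R^d$ with covariance matrix $\Sigma(p)$ and differential entropy $h(p)=-\int p\log p$. Define

$$Q(p)=\frac{(\det\Sigma(p))^{1/d}}{e^{2h(p)/d}},\qquad D(p)=\frac d2\log\big(2\pi e\,Q(p)\big).\tag{1}$$

Both quantities are affine invariant. The second is the relative entropy of $p$ from the Gaussian with the same mean and covariance, so $Q(p)\ge 1/(2\pi e)$. An upper bound on $Q(p)$ requires assumptions on $p$.

Chung, Sadler and Hero [1] proved such bounds for several unimodal classes on the line. For a mixture of concentric uniform densities whose variances differ by a factor of at most $r$, they obtained

$$Q(p)\le \frac{M(r)}{12},\qquad M(r)=\frac{(r-1)r^{1/(r-1)}}{e\log r}.\tag{2}$$

They also treated generalized Gaussian mixtures and Lipschitz unimodal densities with bounded support. In their conclusion they extended these bounds to vectors with independent coordinates, and they proposed the study of dependent coordinates.

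For log-concave densities much more is known. On the line, the best bound on $Q$ is $1/12$ in the symmetric case [2] and $e^{-2}$ in general [3]. Bobkov and Madiman [4] observed that a dimension-free bound is equivalent to Bourgain's slicing conjecture. Klartag and Lehec [5], using a bound of Guan [6], proved that conjecture. Thus there is a universal constant $C$ such that

$$Q(p)\le C\quad\text{for every log-concave density }p\text{ in every dimension.}\tag{3}$$

A recent preprint [7] gives the sharp value $C=e^{-2}$, which we do not need.

The multivariate counterpart of the class in (2) consists of mixtures of uniform densities on nested convex bodies $K_0\supset\dots\supset K_n$ with $(|K_0|/|K_n|)^{2/d}\le r$. Every component satisfies (3), so it is natural to expect a bound on $Q$ that depends only on $r$. We show that this is false for every $r>1$, because $Q$ can grow like a power of $d$. We then prove matching upper bounds for the order of $D$ and, under coordinate symmetry, for the power of $d$.

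Two earlier lines of work are related to our example. Rademacher [8] showed that the covariance determinant of a convex body is not monotone under inclusion. By (3), however, passing to one convex subset increases its $d$-th root by at most a constant factor. Our example uses a long chain of subsets, each elongated in a few directions, and these directions sweep through all the coordinates as the bodies shrink. Dimension-dependent lower bounds for slicing and moment inequalities are known for arbitrary densities on convex bodies [9], [10], where no unimodality is imposed. Our results concern covariance, and we make no claim about hyperplane sections.

Section II states the results. Section III constructs the examples. Sections IV and V prove the upper bounds, Section VI treats Lipschitz densities, and Section VII concludes. The appendices contain the proofs of the lemmas.

*Notation:* Logarithms are natural, $|K|$ is volume, and $\mathrm{unif}(K)=\mathbf 1_K/|K|$. The letters $c,C$ denote positive universal constants that may change from line to line. A set or function is *unconditional* if it is invariant under all coordinate sign changes. Throughout,

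$$\Phi(x)=e^x-1-x.$$

## II. Statement of Main Results

### A. Bounds on Covariance of Unimodal Densities and Uniform Mixtures

We call $p$ *unimodal* if $\{p>t\}$ is convex for every $t\ge0$. Its support $K(p)$ is the closure of $\{p>0\}$. For $S\ge0$ we consider two classes.

- $\mathcal U_d(S)$ consists of the unimodal densities on $\mathbb R^d$ with bounded support and peak-to-average ratio $\|p\|_\infty|K(p)|\le e^S$.
- $\mathcal M_d(S)$ consists of the finite mixtures of $\mathrm{unif}(K_0),\dots,\mathrm{unif}(K_n)$, where $K_0\supset\dots\supset K_n$ are convex bodies with $|K_0|/|K_n|\le e^S$.

Then $\mathcal M_d(S)\subset\mathcal U_d(S)$, and the ratio $r$ of Section I equals $e^{2S/d}$. Every $p\in\mathcal U_d(S)$ satisfies

$$\log|K(p)|-S\le h(p)\le\log|K(p)|.\tag{4}$$

**Theorem 1.** *There are universal constants $c,C>0$ such that, for all $d\ge1$ and $S\ge0$,*

$$c\big(d+S+\min\{S,d\}\log d\big)\le\sup_{p\in\mathcal U_d(S)}D(p)\le C\big(d+S+\min\{S,d\}\log d\big).$$

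*The lower bound already holds for the unconditional members of $\mathcal M_d(S)$.*

The lower bound is proved in Section III and the upper bound in Section IV. In view of (1), the theorem locates the range of $S$ in which (3) extends to $\mathcal U_d(S)$.

**Corollary 1.** *For a sequence $S_d\ge0$, the supremum of $Q$ over $\mathcal U_d(S_d)$ stays bounded as $d\to\infty$ if and only if $S_d=O(d/\log d)$. The same is true for $\mathcal M_d(S_d)$.*

A fixed ratio $r>1$ corresponds to $S=ad$ with $a=\frac12\log r$, which lies beyond this threshold. To describe the growth of $Q$ there, define for $0<\gamma<1$

$$I(\gamma)=1-\pi\gamma\cot\pi\gamma+\log\frac{\pi\gamma}{\sin\pi\gamma}=\sum_{k\ge1}\Big(2+\frac1k\Big)\zeta(2k)\gamma^{2k}.$$

The function $I$ is strictly convex and increases from $0$ to $\infty$. On $(1/2,1)$, the function $(2\gamma-1)I'(\gamma)-2I(\gamma)$ has derivative $(2\gamma-1)I''(\gamma)>0$. It starts negative and tends to $\infty$, so it has a unique zero $\gamma_*$. Set

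$$\gamma(a)=\max\{\gamma_*,I^{-1}(a)\},\qquad \kappa(a)=\frac{(2\gamma(a)-1)\,a}{I(\gamma(a))}.\tag{5}$$

**Theorem 2.** *Fix $a>0$. As $d\to\infty$, the supremum of $Q(p)$ over unconditional $p\in\mathcal U_d(ad)$ equals*

$$d^{\,\kappa(a)+o(1)}.$$

*The same is true for the unconditional members of $\mathcal M_d(ad)$.*

This theorem is proved in Sections III and V, without using (3). Numerically, $\gamma_*\approx0.714$ and $I(\gamma_*)\approx3.84$. For $a\le I(\gamma_*)$ the exponent is linear, with $\kappa(a)\approx0.111\,a$. For larger $a$ it equals $2I^{-1}(a)-1$ and tends to $1$. For comparison, inequality (11) below gives $Q(p)\le e^{2a}d$ on $\mathcal U_d(ad)$ using only (4) and convexity of the support.

*Remark 1.* As noted in [1], a small covariance determinant is a weak form of concentration. This strengthens the lower bounds. Since $\operatorname{tr}\Sigma/d\ge(\det\Sigma)^{1/d}$, they also apply to the mean squared error per coordinate, in every linear coordinate system.

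*Remark 2.* In the examples of Proposition 1 below, the ordered eigenvalues of the component covariance matrices $\Sigma_j$ agree up to a factor independent of $d$. Hence the growth persists when the components have comparable traces and operator norms. The stronger hypothesis $\Sigma_i\preceq r\Sigma_j$ for all $i,j$, with a common mean, does give $Q\le Cr$, by (3) and concavity of entropy.

### B. Bounds on Covariance of Lipschitz-Continuous Unimodal Densities

Let $\mathcal L_d(L)$ consist of the even unimodal densities with bounded support $K=K(p)$ such that

$$|p(x)-p(y)|\le\frac{L}{|K|}\,\|x-y\|_K\qquad(x,y\in\mathbb R^d).$$

Here $\|\cdot\|_K$ is the norm with unit ball $K$. The parameter $L$ is invariant under invertible linear maps. For a $c_s$-Lipschitz density on $\mathbb R$ with support $[-s,s]$, it equals $2c_ss^2$, twice the parameter used in [1].

**Theorem 3.** *The supremum of $Q$ over $\mathcal L_d(e^{S_d})$ stays bounded as $d\to\infty$ if and only if $S_d=O(d/\log d)$. For fixed $a>0$, the supremum of $Q$ over the unconditional members of $\mathcal L_d(e^{ad})$ equals $d^{\kappa(a)+o(1)}$.*

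Here $S_d\ge0$, and the supremum over an empty class is $0$. The proof is in Section VI.

## III. Mixture Densities with Large Covariance

### A. A Self-Similar Profile

Along our chain of bodies, the scale of each coordinate will rise and fall like $|t-t_0|^{-\gamma}$, where $t$ is the position in the chain and $t_0$ depends on the coordinate. For $\gamma>1/2$ this profile is not square integrable near $t_0$, which makes the variance of the mixture large. For $\gamma<1$ it costs only a bounded amount of log-volume per coordinate. The next lemma computes that cost. Put

$$b=\log\frac{\sin\pi\gamma}{\pi\gamma}<0,\qquad g(y)=\log\Big|\frac{y}{y+1}\Big|,\qquad \Delta_\gamma=\gamma g+b\,\mathbf 1_{(-1,0)},\qquad\psi_\gamma=e^{\Delta_\gamma}-1.$$

The increment of $-\gamma\log|t|+b\,\mathbf 1_{\{t>0\}}$ from $t$ to $t+\ell$ is then $\Delta_\gamma(t/\ell)$, for $\ell>0$.

**Lemma 1.** *For $0<\gamma<1$,*

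$$\int_{-1}^0\psi_\gamma=0,\qquad\int_{\mathbb R}\Phi(\Delta_\gamma)=I(\gamma),\qquad\int_{\mathbb R}\psi_\gamma g=I'(\gamma).$$

*Proof:* Appendix A.

### B. A Chain of Polytopes

**Proposition 1.** *Fix $\gamma\in(1/2,1)$ and $\tau>I(\gamma)$. For every sufficiently large $m$ and every $d\ge m$, there is an unconditional $p\in\mathcal M_d(\tau m)$ with*

$$\det\Sigma(p)\ge12^{-d}\,m^{(2\gamma-1-o(1))m}\,|K(p)|^2,\tag{6}$$

*where $o(1)\to0$ as $m\to\infty$, uniformly in $d$. Every body of the mixture is an unconditional polytope containing $m^{-1}K(p)$.*

*Proof:* Let $q=\lceil\log^6m\rceil$, and let $n$ be the largest even integer with $nq\le m$. Then $nq=(1-o(1))m$ and $\log n=(1-o(1))\log m$. Write $I=I(\gamma)$. We first work in $\mathbb R^{nq}$.

*Step 1: a periodic profile.* The function

$$U(t)=\max\Big\{0,\ \gamma\log\frac{n}{2|t|}+b\,\mathbf 1_{\{t>0\}}\Big\}$$

vanishes for $|t|\ge n/2$. Taking a positive part moves every increment toward zero, which does not increase $\Phi$. Lemma 1 therefore gives

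$$\int_{\mathbb R}\Phi\big(U(t+\ell)-U(t)\big)\,dt\le\ell I\qquad(\ell>0).$$

Let $\tilde U(t)=\sum_{k\in\mathbb Z}U(t+kn)$. At most one term of this sum is nonzero, and $\Phi(x-y)\le\Phi(x)+\Phi(-y)$ for $x,y\ge0$. Hence, for almost every $t$,

$$\Phi\big(\tilde U(t+\ell)-\tilde U(t)\big)\le\sum_{k\in\mathbb Z}\Phi\big(U(t+kn+\ell)-U(t+kn)\big).$$

Set $u_k=\int_k^{k+1}\tilde U$ for $k\in\mathbb Z_n$. Integrating over a period and applying Jensen's inequality gives, for integers $\ell\ge1$,

$$\sum_{k\in\mathbb Z_n}\Phi(u_{k+\ell}-u_k)\le\ell I.\tag{7}$$

We have $u_k\ge0$ and $\sum_ku_k\le n$. On $-n/2\le k<n/2$, the sequence increases up to $u_{-1}=\gamma(1+\log(n/2))$ and then decreases. Its total variation around the cycle is thus at most $2u_{-1}$, and

$$\sum_{k\in\mathbb Z_n}|u_{k+\ell}-u_k|\le2\ell u_{-1}.\tag{8}$$

*Step 2: the bodies.* Split $x\in\mathbb R^{nq}$ into blocks $x^{(i)}\in\mathbb R^q$, $i\in\mathbb Z_n$. For $0\le j<n$ define

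$$s_{ij}=e^{u_{j-i}-\tau j/n},\qquad P_j=\Big\{x:\sum_i\frac{\|x^{(i)}\|_1}{s_{ij}}\le nq\Big\},\qquad K_j=P_0\cap\dots\cap P_j.$$

The cross-polytope $P_j$ has volume $\frac{(2nq)^{nq}}{(nq)!}\prod_is_{ij}^q$. Hence $|P_j|=e^{-\tau jq}|P_0|$ and $|P_0|\le(2e^2)^{nq}$. We claim that, for large $m$,

$$|K_j|\ge\tfrac12|P_j|\qquad(0\le j<n).\tag{9}$$

Let $X$ be uniform on $P_j$. By the standard representation of the uniform law on a simplex, we may write

$$|X^{(i)}_k|=\frac{nq\,s_{ij}\,\xi_{ik}}{\xi_0+\sum_{i',k'}\xi_{i'k'}},$$

where $\xi_0$ and the $\xi_{ik}$ are independent exponential variables of mean one. Let $\Gamma_i=q^{-1}\sum_k\xi_{ik}$ and $\eta=\log^{-2}m$. By Chernoff's bound, the event $\max_i|\Gamma_i-1|\le\eta$ has probability at least $1-2ne^{-q\eta^2/4}\ge1/2$. We show that $X\in K_j$ on this event.

Fix $1\le\ell\le j$ and put $\rho_i=\exp(u_{j-i}-u_{j-i-\ell})$. Then $s_{ij}/s_{i,j-\ell}=\rho_ie^{-\tau\ell/n}$. Since $e^{\tau\ell/n}\ge1+\tau\ell/n$, we have $X\in P_{j-\ell}$ as soon as

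$$\sum_i\Gamma_i(\rho_i-1)\le\frac{\tau\ell}{n}\sum_i\Gamma_i.\tag{10}$$

The numbers $\log\rho_i$ sum to zero. So (7) and (8) give

$$\sum_i(\rho_i-1)\le\ell I,\qquad\sum_i|\rho_i-1|\le\ell(I+2u_{-1}).$$

The left side of (10) is therefore at most $\ell\,[I+\eta(I+2u_{-1})]$, and the right side is at least $\ell\tau(1-\eta)$. Because $\eta u_{-1}\to0$ and $\tau>I$, inequality (10) holds for all $j,\ell$ once $m$ is large. This proves (9).

*Step 3: the mixture.* Let $p=n^{-1}\sum_j\mathrm{unif}(K_j)$. By (9), for large $m$,

$$|K_0|/|K_{n-1}|\le2e^{\tau(n-1)q}\le e^{\tau m}.$$

Also $s_{ij}/s_{i0}\ge e^{-\tau-u_{-1}}\ge1/m$ for large $m$, so $K_j\supset m^{-1}K_0$.

Under $\mathrm{unif}(P_j)$, a coordinate in block $i$ has density at most $1/(2s_{ij})$ and variance at most $2s_{ij}^2$. By (9), its density under $\mathrm{unif}(K_j)$ is at most $1/s_{ij}$, and its variance lies between $s_{ij}^2/12$ and $4s_{ij}^2$. This also proves the first assertion of Remark 2, since $(s_{ij})_i$ is a cyclic shift of $(s_{i0})_i$ multiplied by a factor in $[e^{-\tau},1]$.

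For each $i$, the index $j\equiv i-1\pmod n$ has $s_{ij}\ge e^{-\tau}(n/2)^\gamma$, and its component has weight $1/n$. So every coordinate has variance at least $e^{-2\tau}n^{2\gamma-1}/48$ under $p$. The matrix $\Sigma(p)$ is diagonal, and hence

$$\frac{\det\Sigma(p)}{|K_0|^2}\ge\big(c\,e^{-2\tau}n^{2\gamma-1}\big)^{nq}=m^{(2\gamma-1-o(1))m}.$$

Replacing each $K_j$ by $K_j\times[-\frac12,\frac12]^{d-nq}$ gives (6). ∎

### C. Proof of the Lower Bounds in Theorems 1 and 2

For Theorem 2, take $\gamma=\gamma(a)$, any $\tau>I(\gamma)$, and $m=\lfloor ad/\tau\rfloor$. Then $m\le d$ because $a\le I(\gamma)$. By (4) and (6),

$$Q(p)\ge d^{(2\gamma-1)a/\tau-o(1)}.$$

Letting $\tau\downarrow I(\gamma)$ gives the exponent $\kappa(a)$.

For Theorem 1, let $D^*$ be the supremum of $D$ over the unconditional members of $\mathcal M_d(S)$. We bound each of the three terms by $CD^*$.

1. The unit cube gives $D^*\ge\frac d2\log(\pi e/6)$, so $d\le CD^*$.
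2. Mix, with equal weights, the uniform densities on the centered unit cube and on the centered cube of volume $e^{-S}$. This mixture has $\det\Sigma\ge24^{-d}$ and $h\le\log2-S/2$. Hence $D^*\ge S/2-d$, and $S\le CD^*$.
3. Let $s=\min\{S,d\}$ and $m=\lfloor s/5\rfloor$. Take $\gamma=3/4$ and $\tau=5$, noting that $I(3/4)<4.6$. If $m$ exceeds a universal constant, (4) and (6) give $D^*\ge\frac15m\log m$. Otherwise $s\le C$. In both cases $s\log s\le CD^*$, so $s\log d\le s\log s+d\le CD^*$. ∎

## IV. Upper Bound on Covariance of Unimodal Densities

### A. Nested Convex Bodies

We first dominate $p$ by a mixture whose bodies have evenly spaced log-volumes.

**Lemma 2.** *Let $p\in\mathcal U_d(S)$ and $N=\lfloor S\rfloor+1$. There are convex bodies $K(p)=K_0\supset\dots\supset K_N$ with $|K_j|=e^{-j}|K_0|$, and weights $w_j\ge0$ with $\sum_jw_j\le4$, such that $p\le\sum_jw_j\,\mathrm{unif}(K_j)$ almost everywhere. If $p$ is unconditional, so are the $K_j$.*

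*Proof:* Appendix B.

The next lemma shows that an inequality of the form (7) is forced by nesting. Its proof is Knothe's transport argument [11]. The function $\Phi$ plays the same role in the transport inequalities of [12], [13].

**Lemma 3.** *Let $X$ and $Y$ be uniform on convex bodies $K\supset K'$ in $\mathbb R^d$, respectively. Put $\delta_i=h(Y_i\mid Y_1,\dots,Y_{i-1})-h(X_i\mid X_1,\dots,X_{i-1})$. Then*

$$\sum_{i=1}^d\Phi(\delta_i)\le\log\frac{|K|}{|K'|}.$$

*Proof:* Appendix C.

The bodies need not have a common barycenter, so we use the $(d+1)\times(d+1)$ moment matrix

$$A(p)=\int(1,x)(1,x)^{\mathsf T}p(x)\,dx.$$

It is linear in $p$ and satisfies $\det A(p)=\det\Sigma(p)$. Write $A(K)=A(\mathrm{unif}(K))$. For positive definite $A$ and $B$, let $\lambda_k(A\mid B)$ be the $k$-th largest eigenvalue of $B^{-1}A$. By the min–max principle, it does not increase when $B$ increases.

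**Lemma 4.** *There is a universal $C_1\ge1$ such that, for convex bodies $K'\subset K$ with $|K'|\ge e^{-s}|K|$,*

$$\lambda_k\big(A(K')\mid A(K)\big)\le C_1\max\{1,s/k\}^2\qquad(1\le k\le d+1).$$

*Proof:* Appendix D.

### B. Proof of the Upper Bound in Theorem 1

Let $X_0,\dots,X_d$ be independent with density $p$. Their convex hull lies in $K(p)$. Expanding the determinant in the usual way gives

$$\det\Sigma(p)=\frac{\mathbb E\,\det[(1,X_0),\dots,(1,X_d)]^2}{(d+1)!}\le\frac{(d!\,|K(p)|)^2}{(d+1)!}\le d^d|K(p)|^2.\tag{11}$$

Together with (4), this settles the case $S>d$.

For $S\le d$, take the bodies of Lemma 2 and put $A_j=A(K_j)$. We use a chaining argument to find one matrix $B$ of small determinant for which all the traces $\operatorname{tr}(B^{-1}A_j)$ are small.

Let $\Lambda=\lceil2C_1\rceil$, and let $J$ be the least integer with $\Lambda^J>N$. For $0\le\nu\le J$ put

$$\ell_\nu=\Lambda^{J-\nu},\qquad G_\nu=\ell_\nu\mathbb Z\cap[0,N].$$

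Thus $G_0=\{0\}$ and $G_J=\{0,\dots,N\}$.

For positive definite $B$ and $H$, simultaneous diagonalization gives a matrix that dominates both and has determinant $\det B\cdot\prod_k\max\{1,\lambda_k(H\mid B)\}$. Start with $B=A_0$. For $\nu=1,\dots,J$ in turn, and for each nonzero $j\in G_\nu$, enlarge $B$ in this way so that $B\succeq C_1^{-\nu}A_j$.

Consider one such step, and let $i$ be the largest element of $G_{\nu-1}$ with $i\le j$. Then $j-i<\ell_{\nu-1}$, and $B\succeq C_1^{1-\nu}A_i$ already holds. By Lemma 4,

$$\lambda_k(C_1^{-\nu}A_j\mid B)\le\max\{1,\ell_{\nu-1}/k\}^2.$$

Since $\ell^\ell/\ell!\le e^\ell$, the step multiplies $\det B$ by at most $e^{2\ell_{\nu-1}}$. There are at most $N/\ell_\nu$ steps at level $\nu$. The final matrix therefore satisfies

$$\det B\le e^{2\Lambda NJ}\det A_0\le e^{2\Lambda NJ}C^d|K_0|^2,\tag{12}$$

where the last inequality is (3).

Now fix any $j$. Comparing it with the largest element of $G_\nu$ not exceeding $j$, Lemma 4 gives

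$$\lambda_k(A_j\mid B)\le C_1^{\nu+1}\qquad(k\ge\ell_\nu,\ 0\le\nu\le J).$$

Group the indices $k$ according to the intervals $[\ell_\nu,\ell_{\nu-1})$. Since $\ell_J=1$, $C_1/\Lambda\le1/2$ and $\ell_0\le\Lambda N$, we obtain

$$\operatorname{tr}(B^{-1}A_j)\le C_1(d+1)+\sum_{\nu=1}^J\ell_{\nu-1}C_1^{\nu+1}\le C_1(d+1)+2C_1^2\Lambda N\le C(d+1).$$

By Lemma 2, $A(p)\preceq\sum_jw_jA_j$. The arithmetic–geometric mean inequality then gives $\det A(p)\le C^{d+1}\det B$. Finally,

$$NJ\le C(S+1)\log(d+2)\le C(d+S\log d).$$

Combining this with (12) and (4) yields $D(p)\le C(d+S\log d)$. ∎

## V. Upper Bound on Covariance of Unconditional Unimodal Densities

This section completes the proof of Theorem 2. For unconditional bodies, the entropies in Lemma 3 control the individual variances.

**Lemma 5.** *If $X$ is uniform on an unconditional convex body, then*

$$\operatorname{Var}(X_i)\le\tfrac{e^2}{2}\exp\big(2h(X_i\mid X_1,\dots,X_{i-1})\big).$$

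*Proof:* Appendix E.

### A. Reduction to Scalar Functions

Let $p\in\mathcal U_d(ad)$ be unconditional. Take $N=\lfloor ad\rfloor+1$, $K_j$ and $w_j$ from Lemma 2. Let $v_i(j)$ be the $i$-th conditional entropy of $\mathrm{unif}(K_j)$ minus that of $\mathrm{unif}(K_0)$. The matrix $\Sigma(p)$ is diagonal, so Lemma 5 and the chain rule give

$$\det\Sigma(p)\le C^d|K_0|^2\prod_{i=1}^d\sum_{j=0}^Nw_je^{2v_i(j)}.$$

By (4), it suffices to prove

$$\sum_{i=1}^d\log\sum_{j=0}^Nw_je^{2v_i(j)}\le(\kappa(a)+o(1))\,d\log d.\tag{13}$$

Extend $v_i$ to $\mathbb R$, linearly between integers and as a constant on each of $(-\infty,0]$ and $[N,\infty)$. Then, for all real $t$ and $\ell>0$,

$$\sum_i\Phi\big(v_i(t+\ell)-v_i(t)\big)\le\big|[t,t+\ell]\cap[0,N]\big|.\tag{14}$$

For integer endpoints this is Lemma 3. The general case follows from Jensen's inequality and the identity $v_i(t)=\int_0^1v_i(\lfloor t+x\rfloor)\,dx$, which also holds for the function $t\mapsto\min\{\max\{t,0\},N\}$. Since $\Phi(\pm2)>1$ and $|x|\le1+\Phi(x)$, inequality (14) implies

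$$|v_i'|\le2,\qquad\sum_i|v_i(t)|\le d+N.\tag{15}$$

### B. A Test Function Dual to the Profile

Let $\gamma=\gamma(a)$ and set

$$\kappa_1=\frac{2}{I'(\gamma)},\qquad\kappa_0=2\gamma-1-\kappa_1I(\gamma).$$

Because $\gamma\ge\gamma_*$, we have $\kappa_0\ge0$. Moreover, either $\kappa_0=0$ or $I(\gamma)=a$. In both cases (5) gives $\kappa_0+\kappa_1a=\kappa(a)$.

The convex conjugate of $\Phi$ is $\Phi^*(z)=(1+z)\log(1+z)-z$ for $z>-1$. Young's inequality $xz\le\Phi(x)+\Phi^*(z)$ is an equality when $z=e^x-1$. So Lemma 1 gives $\int\Phi^*(\psi_\gamma)=\gamma I'(\gamma)-I(\gamma)$.

For $R>1$ consider the truncation

$$\psi=\min\{\psi_\gamma,R\}\,\mathbf 1_{[-R,R]}+\Big(\int_{-1}^0(\psi_\gamma-R)_+\Big)\mathbf 1_{(-1,0)}.$$

It is bounded, exceeds $-1$ almost everywhere, and satisfies $\int_{-1}^0\psi=0$. The function $\psi_\gamma$ is $O(|y+1|^{-\gamma})$ near $-1$, is $O(1/|y|)$ at infinity, and is bounded elsewhere. By dominated convergence, as $R\to\infty$,

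$$Z:=\int\psi g\to I'(\gamma),\qquad W:=\int\Phi^*(\psi)\to\gamma I'(\gamma)-I(\gamma).$$

Fix $\varepsilon>0$. Choose $R$ so that $Z>0$, $2/Z\le\kappa_1+\varepsilon$ and $2W/Z\le1+\kappa_0+\varepsilon$.

For a bounded measurable $f$, put $\mathcal E(f)=\int_{-R}^R\Phi(f)$. Young's inequality gives $\int\psi f\le W+\mathcal E(f)$. There is also $\eta>0$ such that $\frac2Z\int\psi f\le\varepsilon$ whenever $\mathcal E(f)\le\eta$. Indeed, $\psi$ is bounded, and for each $\delta>0$ there is $C_\delta$ with $|x|\le\delta+C_\delta\Phi(x)$. Since $\kappa_0\ge0$, the two bounds combine to give

$$\frac2Z\int\psi f\le\kappa_0+\varepsilon+(\kappa_1+\varepsilon)\,\mathcal E(f)+\mathbf 1\{\mathcal E(f)>\eta\}.\tag{16}$$

In the rest of this section, implied constants depend only on $a$ and $\varepsilon$.

### C. Proof of the Upper Bound in Theorem 2

The function $\Psi(y)=\int_{y-1}^y\psi$ is Lipschitz, is supported in $[-R,R+1]$, and vanishes at $0$. Hence $\varphi(y)=-\Psi(y)/(Zy)$ is bounded. Integration by parts gives

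$$\int\varphi=\frac1Z\int\big(\psi(y)-\psi(y-1)\big)\log|y|\,dy=\frac1Z\int\psi g=1.$$

Define the averages and increments at scale $\ell$ by

$$V_{ij}(\ell)=\int\varphi(y)\,v_i(j+\ell y)\,dy,\qquad f_{ij\ell}(y)=v_i(j+\ell y+\ell)-v_i(j+\ell y).$$

Differentiating and integrating by parts once more, we find

$$-\ell V_{ij}'(\ell)=\frac1Z\int\Psi(y)\,\frac{d}{dy}v_i(j+\ell y)\,dy=\frac1Z\int\psi f_{ij\ell}.\tag{17}$$

Let $\mathcal E_i(\ell)=\ell^{-1}\int_{\mathbb R}\Phi(v_i(t+\ell)-v_i(t))\,dt$. Then $\mathcal E(f_{ij\ell})\le\mathcal E_i(\ell)$ for every $j$, and (14) gives

$$\sum_i\mathcal E_i(\ell)\le N,\qquad\sum_i\mathcal E(f_{ij\ell})\le2R\ell.\tag{18}$$

We use (15) at the two extreme scales. At $\ell=1$ it gives $V_{ij}(1)=v_i(j)+O(1)$. At $\ell=N$ it gives, for $0\le j\le N$,

$$|V_{ij}(N)|\le z_i:=\frac{\|\varphi\|_\infty}{N}\int_0^{(R+2)N}|v_i(t)|\,dt,\qquad\sum_iz_i=O(d).$$

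Apply (16) to (17) and integrate over $[1,N]$ against $d\ell/\ell$. This yields

$$2v_i(j)\le O(1)+2z_i+(\kappa_0+\varepsilon)\log N+(\kappa_1+\varepsilon)\int_1^N\mathcal E_i(\ell)\frac{d\ell}{\ell}+\omega_{ij},\tag{19}$$

where

$$\omega_{ij}=\int_1^N\mathbf 1\{\mathcal E(f_{ij\ell})>\eta\}\,\frac{d\ell}{\ell}.$$

Only the last term of (19) depends on $j$.

For every measurable $F\subset[1,N]$,

$$\exp\int_F\frac{d\ell}{\ell}\le1+N\int_F\frac{d\ell}{\ell^2}.$$

To see this, note that $H(x)=\exp\int_{F\cap[x,N]}d\ell/\ell$ satisfies $H(N)=1$ and $H(x)\le N/x$. Thus $-H'(x)\le\mathbf 1_F(x)N/x^2$ almost everywhere.

By (18), for fixed $j$ and $\ell$ at most $2R\ell/\eta$ indices $i$ have $\mathcal E(f_{ij\ell})>\eta$. Hence, for every $j$,

$$\sum_ie^{\omega_{ij}}\le d+\frac{2R}{\eta}N\log N=O(d\log d).$$

Concavity of the logarithm and $\sum_jw_j\le4$ now give

$$\sum_i\log\sum_jw_je^{\omega_{ij}}\le O(d\log\log d).$$

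By (18) and (19), the left side of (13) is therefore at most

$$\big((\kappa_0+\varepsilon)d+(\kappa_1+\varepsilon)N\big)\log N+O(d\log\log d).$$

Since $N=ad+O(1)$ and $\varepsilon$ is arbitrary, (13) follows. ∎

## VI. Lipschitz-Continuous Unimodal Densities

We prove Theorem 3. A density $p\in\mathcal L_d(L)$ vanishes on the boundary of $K=K(p)$, and every point of $K$ is within $\|\cdot\|_K$-distance $1$ of that boundary. Hence $\mathcal L_d(L)\subset\mathcal U_d(\log L)$. The upper bounds follow from Corollary 1 and Theorem 2.

For the lower bounds we smooth the density $p$ of Proposition 1. Write $K=K(p)$, $H=\|p\|_\infty$ and $\delta=d^{-2}$. For $0<t\le H$, the set $F_t=\{p\ge t\}$ is a body of the mixture, so $K\subset dF_t$. Define

$$\tilde F_t=F_t+\delta(1-t/H)K,\qquad\tilde p(x)=\sup\{t\in(0,H]:x\in\tilde F_t\},$$

with $\sup\emptyset=0$. The function $\tilde p$ is unconditional, has convex superlevel sets, and has support $(1+\delta)K$. From $F_t\subset\tilde F_t\subset(1+1/d)F_t$ we get $\tilde p\ge p$ and $1\le\int\tilde p\le e$.

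If $x\in\tilde F_t$ and $t'=t-(H/\delta)\|x-y\|_K$ is positive, then $y\in\tilde F_{t'}$. So $\tilde p$ is $(H/\delta)$-Lipschitz for $\|\cdot\|_K$. The density $\hat p=\tilde p/\int\tilde p$ therefore belongs to $\mathcal L_d(L)$ with

$$L=\delta^{-1}(1+\delta)^{d+1}H|K|\le4d^2e^{\tau m}.$$

Both $p$ and $\hat p$ are centered and $\hat p\ge p/e$, so $\Sigma(\hat p)\succeq\Sigma(p)/e$. Also $h(\hat p)\le\log|K|+1$. By (6),

$$Q(\hat p)\ge c\,m^{(2\gamma-1-o(1))m/d}.$$

To obtain the exponent $\kappa(a)$, take $\gamma=\gamma(a)$ and $m=\lfloor(ad-\log(4d^2))/\tau\rfloor$, and let $\tau\downarrow I(\gamma)$.

Finally, suppose that $S_d\log d/d\to\infty$ along a subsequence. Take $\gamma=3/4$, $\tau=5$ and $m=\lfloor\min\{S_d,d\}/10\rfloor$. Along that subsequence $L\le e^{S_d}$ eventually, and $m\log m/d\to\infty$. Hence $Q(\hat p)\to\infty$. ∎

## VII. Conclusion and Future Directions

For the multivariate classes considered here, the bounds of [1] for uniform mixtures and symmetric Lipschitz densities admit a dimension-free form exactly when the volume ratio, or the Lipschitz parameter, is at most $\exp(O(d/\log d))$. When that parameter is exponential in $d$, the loss is a power of $d$, even for unconditional densities.

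We determined this power only in the unconditional case. For all of $\mathcal U_d(ad)$, our results place it between $\kappa(a)$ and $\min\{1,Ca\}$. It remains open whether a chain of bodies whose principal axes rotate can have an exponent larger than $\kappa(a)$.

## Appendix A. Proof of Lemma 1

The Beta integral gives

$$\int_{-1}^0e^{\gamma g}=\int_0^1\Big(\frac{x}{1-x}\Big)^\gamma dx=\frac{\pi\gamma}{\sin\pi\gamma}=e^{-b}.$$

This is the first identity. Since $\int_{-1}^0g=0$, it also shows that $\int_{-1}^0\Phi(\Delta_\gamma)=-b$.

The map $y\mapsto-1-y$ exchanges $(0,\infty)$ and $(-\infty,-1)$ and changes the sign of $g$. Substitute $y=1/(e^z-1)$ and integrate by parts. The two half-lines together contribute

$$\int_0^\infty\big(2\cosh(\gamma g(y))-2\big)\,dy=\int_0^\infty\frac{2\gamma\sinh\gamma z}{e^z-1}\,dz=\sum_{k\ge1}\frac{2\gamma^2}{k^2-\gamma^2}=1-\pi\gamma\cot\pi\gamma.$$

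This proves the second identity.

The $\gamma$-derivative of $\Phi(\Delta_\gamma)$ is $\psi_\gamma\,(g+b'(\gamma)\mathbf 1_{(-1,0)})$. It has an integrable majorant when $\gamma$ ranges over a compact subset of $(0,1)$. Differentiating the second identity and using the first gives the third. ∎

## Appendix B. Proof of Lemma 2

Let $K_0=K(p)$ and $t_{N+1}=\|p\|_\infty$. For $0\le j\le N$ put

$$t_j=\inf\{t\ge0:|\{p>t\}|\le e^{-j}|K_0|\}.$$

Then $0=t_0\le\dots\le t_{N+1}$. By right continuity, $|\{p>t_j\}|\le e^{-j}|K_0|$.

Suppose that $K_{j-1}\supset\{p>t_{j-1}\}$ has been chosen. Let $F$ be the closure of $\{p>t_j\}$, or the barycenter of $K_{j-1}$ if that set is empty. The sets $(1-\lambda)F+\lambda K_{j-1}$, $0\le\lambda\le1$, lie between $F$ and $K_{j-1}$, and their volume is continuous in $\lambda$. Let $K_j$ be one of volume $e^{-j}|K_0|$. This construction preserves unconditionality.

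By the layer-cake formula, $p\le\sum_j(t_{j+1}-t_j)\mathbf 1_{K_j}$ almost everywhere. Set $w_j=(t_{j+1}-t_j)|K_j|$. For $j<N$ and $t<t_{j+1}$ we have $|K_j|\le e\,|\{p>t\}|$. Hence

$$\sum_{j<N}w_j\le e\int_0^\infty|\{p>t\}|\,dt=e,\qquad w_N\le e^{-N}\|p\|_\infty|K_0|\le1.\qquad∎$$

## Appendix C. Proof of Lemma 3

Let $f_i$ and $\tilde f_i$ be the conditional densities of the $i$-th coordinates of $X$ and $Y$ given the preceding coordinates. They are positive and continuous in the interior of their supports.

The Knothe map $T$ matches the conditional distribution functions one coordinate at a time. It sends the interior of $K$ into $K'$, and $T(X)$ has the law of $Y$. Its component $T_i$ depends only on $x_1,\dots,x_i$, and

$$\partial_iT_i(x)=\frac{f_i(x_i\mid x_1,\dots,x_{i-1})}{\tilde f_i(T_i\mid T_1,\dots,T_{i-1})}>0.$$

In particular, $\mathbb E\log\partial_iT_i(X)=\delta_i$.

For $0<\lambda<1$, the map $(1-\lambda)x+\lambda T(x)$ is again triangular and increasing, hence injective. By convexity it takes values in $K$. Changing variables one coordinate at a time gives

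$$\mathbb E\prod_i\big(1-\lambda+\lambda\,\partial_iT_i(X)\big)\le1.$$

Apply Jensen's inequality first to the logarithm and then to the convex function $x\mapsto\log(1-\lambda+\lambda e^x)$. We obtain $\sum_i\log(1-\lambda+\lambda e^{\delta_i})\le0$. Dividing by $\lambda$ and letting $\lambda\downarrow0$ gives $\sum_i(e^{\delta_i}-1)\le0$. By the chain rule, $-\sum_i\delta_i=\log(|K|/|K'|)$. Adding the last two relations proves the lemma. ∎

## Appendix D. Proof of Lemma 4

Let $X$ and $Y$ be uniform on $K$ and $K'$. An invertible affine map acts on both moment matrices by the same congruence. We may therefore assume that $A(K)$ is the identity and that $Y$ has diagonal covariance with entries $\sigma_1^2\ge\dots\ge\sigma_d^2$.

The vector $(Y_1,\dots,Y_k)$ is log-concave, so (3) gives $h(Y_1,\dots,Y_k)\ge k\log(c\sigma_k)$. The Gaussian bound gives $h(X_1,\dots,X_k)\le\frac k2\log(2\pi e)$. Thus the average $\bar\delta=k^{-1}\sum_{i\le k}\delta_i$ satisfies $\sigma_k\le Ce^{\bar\delta}$.

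By Lemma 3 and convexity, $\Phi(\bar\delta)\le s/k$. Since $\Phi(x)\ge e^x/2-1$, we conclude that

$$\sigma_k\le C(1+s/k)\qquad(1\le k\le d).$$

For a unit vector $\theta$, the variable $\langle X,\theta\rangle$ is centered and log-concave with variance one. By Borell's lemma [14, Sec. 2.4], $\mathbb E\exp(|\langle X,\theta\rangle|/C)\le2$. The same expectation for $Y$ is at most $2e^s$, so Jensen's inequality gives $|\mathbb EY|\le C(1+s)$.

Now $A(K')=\operatorname{diag}(0,\sigma_1^2,\dots,\sigma_d^2)+zz^{\mathsf T}$ with $z=(1,\mathbb EY)$. Its largest eigenvalue is at most $\sigma_1^2+|z|^2$. For $k\ge2$, its $k$-th eigenvalue is at most $\sigma_{k-1}^2$ by interlacing. The lemma follows. ∎

## Appendix E. Proof of Lemma 5

Let $K$ be the body, and let $f$ be the density of $X_i$. Given all the other coordinates, $X_i$ is uniform on an interval $[-\rho,\rho]$, where $\rho$ is a function on $F=K\cap\{x_i=0\}$. We have $f(0)=|F|_{d-1}/|K|$, and

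$$\mathbb P(\rho\le t)=\frac1{|K|}\int_{F\cap\{\rho\le t\}}2\rho\le2tf(0).$$

So $2\rho f(0)$ stochastically dominates a uniform variable on $[0,1]$. Since conditioning reduces entropy,

$$h(X_i\mid X_1,\dots,X_{i-1})\ge\mathbb E\log(2\rho)\ge-1-\log f(0).$$

The density $f$ is even and log-concave, so Hensley's inequality [15] gives $f(0)^2\operatorname{Var}(X_i)\le1/2$. The two estimates together prove the lemma. ∎
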